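# Computing Nearly Most Powerful Conditional Randomization Tests under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomization test under interference is usually carried out on a biclique of units and assignments on which the null hypothesis is sharp. Existing methods choose the bicliques greedily, by their size or by an index derived from a power formula. In this paper, we ask whether the power itself can be maximized in polynomial time. For biclique decompositions the answer is negative: at small significance levels, it is NP-hard to tell whether the best power is near zero or near one. The answer changes when the biclique may be drawn at random. On every null exposure graph with $m$ assignments, a linear program of size $m^{O(1/(\alpha\epsilon^2))}$ gives an exact level $\alpha$ test with at least $1-\epsilon$ times the power of any conditional randomization test. Under the gap exponential time hypothesis, this exponent has the optimal order. For Bernoulli designs with spatial interference of bounded density and normal outcomes, we obtain a nearly optimal test in time polynomial in the number of units. This is NP-hard for general interference of bounded degree.

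## 1 Introduction

In many experiments, treating one unit changes the outcomes of others. Null hypotheses about such interference rarely determine all the potential outcomes, so Fisher's randomization test does not apply directly. A *conditional randomization test* restricts attention to units and assignments for which the outcomes can be imputed (Aronow, 2012; Athey et al., 2018; Basse et al., 2019). Many restrictions give valid tests, and their powers can be very different.

Puelz et al. (2022) identified the possible restrictions with the bicliques of a bipartite graph. They partitioned the assignments by repeatedly removing a biclique with many edges. Yanagi and Sei (2022), building on Krieger et al. (2020), derived the average power for equidistant assignments and replaced the number of edges by an index suggested by their formula. Zhong (2024) avoided the search for bicliques through an unconditional test based on pairwise comparisons.

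Both biclique algorithms optimize a substitute for the power, and even finding the largest biclique is NP-hard (Peeters, 2003). This leaves a basic question open: *how close to the most powerful conditional test can an efficient algorithm come?* To our knowledge, no approximation guarantee or hardness result has been published for this problem.

In this paper, we answer the question for the average power of Yanagi and Sei, as follows.

| Design | Class of tests | What polynomial time can achieve |
|---|---|---|
| Uniform on a list | Decompositions, ordinary p-values | No fraction of the optimum that is uniform in $\alpha$ |
| Uniform on a list | Decompositions, randomized p-values | $1/2-\epsilon$ of the optimum, sharp as $\alpha\to0$ |
| Any listed design | All conditional tests | $1-\epsilon$ of the optimum |
| Bernoulli, spatial interference | All conditional tests | The optimum minus $\epsilon$ |
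| Bernoulli, bounded degree | All conditional tests | A constant error is unavoidable |

The positive results rest on the fact that a bounded number of assignments per biclique is always enough. For a fixed reference distribution, this is the efficiency bound for Monte Carlo tests of Dwass (1957) and Jöckel (1986). We apply it to the unknown optimal mechanism, which turns the search for bicliques into a transport problem.

Section 2 fixes the notation and recalls the greedy algorithms. Section 3 constructs the nearly optimal tests. Section 4 gives the limits of efficient computation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Biclique tests and their power: a review

### 2.1 Notation and formulation of the problem

There are $N$ units. The assignment $Z^{\rm obs}$ is drawn from a known design $P$, whose support $\mathbb Z$ has $m$ elements. Under assignment $z$, unit $i$ has exposure $f_i(z)$ and outcome $Y_i(z)$. We fix two exposures $\mathbf a,\mathbf b$ and put
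$$U(z)=\{i: f_i(z)\in\{\mathbf a,\mathbf b\}\}.$$
The *contrast hypothesis* states that $Y_i(z)=Y_i(z')$ whenever $i\in U(z)\cap U(z')$. The *null exposure graph* joins $z$ to the units of $U(z)$. A *biclique* is a pair $(U,\mathcal Z)$ with $U\subseteq U(z)$ for all $z\in\mathcal Z$. We call $U$ its focal set and allow it to be empty.

**Definition 1 (Conditional randomization test).** A conditional randomization test of level $\alpha$ consists of

1. finitely many conditioning events $C$, each carrying a biclique $(U_C,\mathcal Z_C)$;
2. a conditioning mechanism $P(C\mid z)$, which vanishes unless $z\in\mathcal Z_C$;
3. rejection probabilities $\varphi_C(z,y)\in[0,1]$, where $y\in\mathbb R^{U_C}$ is the vector of focal outcomes, such that $\sum_zP(z\mid C)\varphi_C(z,y)\le\alpha$ for all $C$ and $y$.

This covers the procedure of Basse et al. (2019) with any mechanism and any restricted test statistic. A *biclique decomposition* is the special case in which the sets $\mathcal Z_C$ partition $\mathbb Z$.

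Following Yanagi and Sei, we evaluate the power under the model
$$Y_i(z)=Y_{0,i}+\tau\,\mathbf 1\{f_i(z)=\mathbf a\}\qquad(i\in U(z)),\tag{1}$$
where $\tau>0$, and average it over independent base outcomes $Y_{0,i}$ with a common density $g$. Their two examples are the *normal case* $N(\mu,\sigma^2)$ and the *exponential case* $Ex(1)$. The model is used only to choose among tests. Validity never depends on it.

We write $\beta^*$ for the supremum of the average power over all tests in Definition 1, and $\beta_{\rm dec}$ for the supremum over biclique decompositions. We write $\beta^0_{\rm dec}$ when, in addition, the test must reject exactly when an ordinary, nonrandomized p-value is at most $\alpha$. Thus $\beta^0_{\rm dec}\le\beta_{\rm dec}\le\beta^*$, and $\beta_{\rm dec}\ge\alpha$.

### 2.2 Greedy decomposition algorithms

Suppose that a biclique has $k$ equally likely assignments, each giving exposure $\mathbf a$ to a proportion $p$ of $U$. Suppose also that their exposure vectors have a common correlation $\rho\in[0,1)$. Yanagi and Sei (2022, Theorem 4) showed that, in the normal case, the difference in means has average power
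$$\mathcal P(\Theta,k;\alpha)=\int F_{\rm bin}\bigl(\lfloor k\alpha\rfloor-1;\,k-1,\,\Phi(x-\Theta)\bigr)\phi(x)\,dx,$$
where $F_{\rm bin}$ is the binomial distribution function and
$$\Theta=\frac{\tau}{\sigma}\Theta_0,\qquad \Theta_0^2=|U|\,p(1-p)(1-\rho).$$
For a general biclique, they define $\hat\Theta_0$ from the average proportion and the positive part of the average correlation. Their implementation removes the maximal biclique with the largest $\hat\Theta_0$, whereas Puelz et al. use the number of edges. Neither rule secures any fraction of the optimal power.

**Example 1.** Let $\alpha<1/2$ and $k\ge1/\alpha$. Take the uniform design on two groups of $k$ assignments. There are $2k$ common units. Half of them have exposure $\mathbf a$ in the first group and $\mathbf b$ in the second, and the other half have the reverse. Each assignment also has a private unit. Its exposure is $\mathbf a$ under that assignment, $\mathbf b$ under the rest of the group, and neither under the other group.

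The biclique of all assignments has $4k^2$ edges and $\hat\Theta_0^2=k/2$. The other two maximal bicliques, one for each group, have $3k^2$ edges and $\hat\Theta_0^2=1$. Both rules choose the first biclique. There the difference in means gives a p-value of at least $1/2$, so the power is zero. The decomposition into the two groups has power $\mathcal P(\tau/\sigma,k;\alpha)$, which tends to one as $\tau/\sigma$ grows.

## 3 Maximizing the power of conditional randomization tests

### 3.1 Power analysis of small bicliques

A *coupling* is a distribution $Q$ on $\mathbb Z^k$ whose $k$ marginals all equal $P$. For a tuple $\mathbf z=(z^1,\dots,z^k)$, put $U(\mathbf z)=\bigcap_lU(z^l)$. The likelihood of the focal outcomes under (1) is
$$g^U_z(y)=\prod_{i\in U}g\bigl(y_i-\tau\mathbf 1\{f_i(z)=\mathbf a\}\bigr).$$
Let $\pi(\mathbf z)$ be the largest power of a level $\alpha$ test with focal set $U(\mathbf z)$, when the assignment is a uniformly chosen entry of $\mathbf z$.

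Every coupling yields a test. The observed assignment is placed at a random position, as in Besag and Clifford (1989).

**Proposition 1 (Coupling test).** *For any coupling $Q$, the following procedure is a conditional randomization test of level $\alpha$, with average power $\mathrm E_Q[\pi(\mathbf z)]$.*

1. *Draw $j$ uniformly from $\{1,\dots,k\}$ and set $z^j=Z^{\rm obs}$.*
2. *Draw the other entries of $\mathbf z$ from $Q$, conditionally on $z^j$.*
3. *Compute $T_l=g^{U(\mathbf z)}_{z^l}(y)$ for $l=1,\dots,k$, where $y$ is the observed outcome vector on $U(\mathbf z)$.*
4. *Draw $V$ uniformly from $(0,1)$, and reject if $\#\{l:T_l>T_j\}+V\,\#\{l:T_l=T_j\}\le k\alpha$.*

In the normal case with equal proportions, $T_l$ orders the assignments as the difference in means does.

The best coupling solves the linear program
$$\beta_k=\max_Q\sum_{\mathbf z\in\mathbb Z^k}Q(\mathbf z)\,\pi(\mathbf z).\tag{2}$$
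To compare it with $\beta^*$, define
$$\psi_k(x)=\mathrm E\min\{\mathrm{Bin}(k,x)/k,\ \alpha\},\qquad\lambda_k=\psi_k(\alpha)/\alpha.$$

**Theorem 1 (Power of coupling tests).** *For every design, null exposure graph, density $g$ and effect $\tau$,*
$$\beta_k\ \ge\ \lambda_k\beta^*\ \ge\ \Bigl(1-\frac1{2\sqrt{k\alpha}}\Bigr)\beta^*.$$
*In the exponential case, $\lambda_k$ cannot be replaced by a larger constant. This remains so if coupling tests are replaced by all conditional tests with at most $k$ assignments per biclique.*

The factor $\lambda_k$ does not depend on the size or pattern of the graph. At $\alpha=0.05$, it is about $0.64$, $0.83$ and $0.95$ for $k=20$, $100$ and $1000$.

### 3.2 Algorithm for a listed design

Suppose that the assignments, their rational probabilities and the exposures are given as a table. We count a draw from $g$, or an evaluation of $g$, as one operation.

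> **Algorithm 1.** Construction of a nearly optimal coupling
>
> **Require:** the design, the exposures, $g$, $\tau$, $\alpha$ and $\epsilon$
>
> 1. Set $k=\lceil1/(\alpha\epsilon^2)\rceil$.
> 2. Estimate every $\pi(\mathbf z)$, $\mathbf z\in\mathbb Z^k$, to within $\alpha\epsilon/4$ by simulation.
> 3. Solve (2) with these estimates and return the solution $Q$.

**Theorem 2.** *Let $\epsilon,\eta\in(0,1)$. Algorithm 1 runs in time $m^{O(k)}$ times a polynomial in the input size and $\log(1/\eta)$. The resulting test always has level $\alpha$. With probability at least $1-\eta$ over step 2, its average power is at least $(1-\epsilon)\beta^*$.*

Hence a nearly optimal test can be found without ever searching for a largest biclique.

### 3.3 Algorithm for spatial interference

A Bernoulli design has $m=2^N$ assignments and cannot be listed. We treat it under the following assumption, which covers the spatial exposure mapping of Yanagi and Sei when the units have bounded density.

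**Assumption 1.** The units are treated independently with a rational probability $p\in(0,1)$. They are located in the plane, and $f_i(z)$ depends only on the treatments within distance $r$ of unit $i$. Every disc of radius $r$ contains at most $\Delta$ units.

**Theorem 3.** *Consider the normal case under Assumption 1, with any $\tau/\sigma$. For every $\epsilon>0$, a coupling test with average power at least $\beta^*-\epsilon$ can be constructed and carried out in time $KN^c$. Here $c$ is an absolute constant, and $K$ depends only on $\alpha,\epsilon,p,\Delta$.*

The benchmark $\beta^*$ includes every mechanism on the $2^N$ assignments, however complicated. Our test draws its comparison assignments independently in blocks of bounded size. Thus coordinating the conditioning across distant regions gains almost nothing.

## 4 Limits of efficient computation

We state the lower bounds for estimating the optimal power. They also apply, by randomized reductions, to constructing a test, because the power of a given test can be estimated by simulation.

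### 4.1 Comparison with biclique decompositions

The next example shows that the randomness in the mechanism can be essential.

**Example 2 (Set systems).** Let $P$ be uniform, and let $\mathcal S$ be a family of $K$-element subsets of $\mathbb Z$, where $K\ge1/\alpha$. For each $S\in\mathcal S$ and $v\in S$, create a unit with exposure $\mathbf a$ under $v$, exposure $\mathbf b$ under $S\setminus\{v\}$, and neither outside $S$. A biclique with a nonempty focal set then has all its assignments inside one $S$.

On $S$ and its $K$ units, the difference in means rejects whenever the unit with exposure $\mathbf a$ has the largest outcome. In the normal case, its power is therefore at least
$$1-K\,\Phi\bigl(-\tau/(\sqrt2\sigma)\bigr).\tag{3}$$

Now take $\alpha=0.05$ and $K=20$. Let $\mathbb Z$ be the edge set of the complete graph on 21 vertices, and let $\mathcal S$ consist of the 21 stars. Any two stars intersect, and an ordinary p-value needs at least 20 assignments to reject. Hence $\beta^0_{\rm dec}\le2/21+\alpha<0.15$ for every $\tau$. On the other hand, choosing between the two stars that contain $Z^{\rm obs}$ by a coin toss gives power at least (3).

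Even when a good decomposition exists, it can be hard to find.

**Theorem 4.** *Consider uniform designs given as lists. In (a) and (b), take the normal case with a sufficiently large constant $\tau/\sigma$.*

*(a) For every $\epsilon\in(0,1/4)$ and every sufficiently small $\alpha$, it is NP-hard to distinguish instances with $\beta^0_{\rm dec}\ge1-\epsilon$ from instances with both $\beta^0_{\rm dec}\le\epsilon$ and $\beta_{\rm dec}\le1/2+\epsilon$.*

*(b) For every $\alpha<1/2$, there is $\epsilon>0$ such that it is NP-hard to distinguish $\beta^0_{\rm dec}\ge1-\epsilon$ from $\beta_{\rm dec}\le1-2\epsilon$.*

*(c) For any $g,\tau$ and fixed $\alpha,\epsilon$, a randomized polynomial-time algorithm finds a decomposition whose power, with randomized p-values, has expectation at least $(1/2-\epsilon)\beta_{\rm dec}$.*

By (b), Theorem 2 has no analogue for decompositions at any usual level, unless NP has efficient randomized algorithms. By (a) and (c), the best approximation ratio that holds at all levels is $1/2$ with randomized p-values, and zero without them.

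### 4.2 Optimality of the running time

The gap exponential time hypothesis (Gap-ETH) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $c>0$, no randomized algorithm with time $O(2^{cn})$ distinguishes satisfiable formulas from those in which at most a fraction $1-c$ of the clauses can be satisfied.

**Theorem 5.** *Assume Gap-ETH. There are constants $\delta,k_0>0$ with the following property. Let $\alpha<1/2$, $k\ge\max\{k_0,1/\alpha\}$ and $\eta>0$. On uniform listed designs with $N=m$, no algorithm with time $O(m^{\delta k})$ can distinguish*

*(a) $\beta^*\ge1-\eta$ from $\beta^*\le1-(1-\alpha)(1-\lambda_k)$, in the exponential case with $\tau=\log(1/\alpha)$;*

*(b) $\beta^*\ge1-\alpha-\eta$ from $\beta^*\le1-\alpha-c_\alpha/k$, in the normal case with $\tau/\sigma=2\Phi^{-1}(1-\alpha)$. Here $c_\alpha>0$ depends only on $\alpha$.*

The quantity $1-\lambda_k$ has order $(k\alpha)^{-1/2}$ by Lemma 2. So (a) shows that the exponent $1/(\alpha\epsilon^2)$ of Theorem 2 is optimal in both $\alpha$ and $\epsilon$. By (b), an exponent of order at least $1/\epsilon$ is needed even for normal outcomes.

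### 4.3 The role of spatial structure

**Theorem 6.** *For every $\alpha\in(0,1)$, there is $\epsilon>0$ such that approximating $\beta^*$ to within $\epsilon$ is NP-hard in the normal case under the Bernoulli$(1/2)$ design. This holds even if each exposure depends on at most two treatments and each treatment affects at most twelve exposures.*

Thus bounded degree alone cannot replace the geometry in Assumption 1.

## 5 Conclusion

We have shown that the power of conditional randomization tests can be maximized to any fixed accuracy in polynomial time, for listed designs and for Bernoulli designs with spatial interference. For listed designs, the obstacle is the requirement that the bicliques partition the assignments.

Several problems remain. First, the exponent in Theorem 2 and the constant in Theorem 3 are very large at usual levels, and we have not implemented the algorithms. Since every coupling gives a valid test, one could solve (2) over a limited collection of tuples, though without our guarantee.

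Second, in the normal case we place the optimal exponent only between the orders $1/\epsilon$ and $1/\epsilon^2$.

Third, our optimality is for a specified alternative and within the class of conditional tests. It does not compare them with unconditional procedures such as that of Zhong (2024).

## Appendix A Proofs

### A.1 Proofs of theorems and propositions

We write $G(U,w)$ for the largest conditional power on an event with focal set $U$ and conditional assignment distribution $w$. Lemma 1 gives a formula for it.

**Proof of Proposition 1.** The probability of obtaining the pair $(j,\mathbf z)$ is
$$P(z^j)\cdot\frac1k\cdot\frac{Q(\mathbf z)}{P(z^j)}=\frac{Q(\mathbf z)}k.$$
So $\mathbf z$ has law $Q$, and $j$ is uniform given $\mathbf z$. Take $\mathbf z$ as the conditioning event. For fixed $y$, the rejection probabilities in step 4 sum over $j$ to $k\alpha$, which proves validity. By Lemma 1, the conditional power is $\pi(\mathbf z)$. ∎

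**Proof of Theorem 1.** Take any conditional test and write $w_C=P(\cdot\mid C)$. Its power is at most $\sum_CP(C)G(U_C,w_C)$.

Draw $C$ from its marginal law, and then draw $z^1,\dots,z^k$ independently from $w_C$. Each $z^l$ has law $P$, so this defines a coupling. Let $\hat w$ be the empirical distribution of the tuple. Since $U_C\subseteq U(\mathbf z)$, we have $\pi(\mathbf z)\ge G(U_C,\hat w)$. Put $A_{y,u}=\{z:g_z^{U_C}(y)>u\}$. Lemmas 1 and 2(i) give
$$\mathrm E[G(U_C,\hat w)\mid C]=\int\!\!\int_0^\infty\psi_k\bigl(w_C(A_{y,u})\bigr)\,du\,dy\ \ge\ \lambda_k\,G(U_C,w_C).$$
Averaging over $C$ and taking the supremum over tests proves $\beta_k\ge\lambda_k\beta^*$. The second inequality is Lemma 2(iii).

For sharpness, let one of $m$ units, chosen uniformly, have exposure $\mathbf a$, and let all the others have exposure $\mathbf b$. Take the exponential case with $\tau=\log(1/\alpha)$. We may take all units as focal. Relative to the law of the base outcomes, the likelihood ratio of assignment $v$ is $B_v/\alpha$, where the $B_v=\mathbf 1\{y_v\ge\tau\}$ are independent Bernoulli$(\alpha)$ variables. Hence
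$$G(U,w)=\alpha^{-1}\,\mathrm E\min\Bigl\{\sum_vw(v)B_v,\ \alpha\Bigr\}.$$
By Lemma 2(ii), this is at most $\lambda_k$ when $w$ has at most $k$ atoms. For $w=P$ it equals $\lambda_m$, which tends to one as $m\to\infty$. ∎

**Proof of Theorem 2.** By Hoeffding's inequality, $O\bigl((k\log m+\log(2/\eta))/(\alpha\epsilon)^2\bigr)$ simulations per tuple make all the estimates accurate with probability at least $1-\eta$. The program (2) has $m^k$ variables, $km$ equality constraints and rational data, so it can be solved exactly in the stated time. Its solution is always a coupling.

When the estimates are accurate, the power is at least $\beta_k-\alpha\epsilon/2$. This is at least $(1-\epsilon)\beta^*$, because $\lambda_k\ge1-\epsilon/2$ and $\beta^*\ge\alpha$. ∎

**Proof of Theorem 3.** It suffices to obtain an error of $5\epsilon$. Fix $k\ge1/\alpha$ with $\lambda_k\ge1-\epsilon$, so that $\beta_k\ge\beta^*-\epsilon$.

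Call a unit *responsive* if it can take each of the exposures $\mathbf a$ and $\mathbf b$. Let $n$ be the number of responsive units, and put $\theta^2=n\tau^2/\sigma^2$. For a tuple $\mathbf z$, define
$$d_{jl}=\#\{i\in U(\mathbf z):f_i(z^j)\ne f_i(z^l)\}.$$
Only responsive units contribute to the matrix $d$, and Lemma 3 gives $\pi(\mathbf z)=\Pi(\tau^2d/\sigma^2)$. We choose constants $\theta_0$ and then $n_0$, depending only on $\alpha,\epsilon,p,\Delta$, and consider three cases.

*Case 1: $n\le n_0$.* The matrix $d$ depends on at most $\Delta n_0$ treatments in each entry of the tuple. We solve (2) on these coordinates, evaluating $\Pi$ to within $\epsilon$, and draw all other treatments independently. The power is at least $\beta_k-2\epsilon$.

*Case 2: $n>n_0$ and $\theta>\theta_0$.* Use $k$ independent assignments. We can select $n/\Delta^2$ responsive units that depend on disjoint sets of treatments. For fixed $j\ne l$, they contribute to $d_{jl}$ independently, each with probability at least $\min(p,1-p)^{k\Delta}$. So there is $c_0>0$ such that, for large $n_0$, all $d_{jl}$ with $j\ne l$ exceed $c_0n$ with probability at least $1-\epsilon$.

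On this event, the true assignment has strictly the largest likelihood, except with probability at most $k\Phi(-\theta_0\sqrt{c_0}/2)$. The test then rejects, since $k\alpha\ge1$. For large $\theta_0$, its power is at least $1-2\epsilon$.

*Case 3: $n>n_0$ and $\theta\le\theta_0$.* Choose $\eta\in(0,1)$ with $\theta_0\sqrt{3k\eta}\le\epsilon$, and an integer $h\ge2/\eta$.

We use the shifting method of Hochbaum and Maass (1985). Tile the plane by half-open squares of side $2rh$, and consider the $h$ diagonal shifts of the tiling by multiples of $(2r,2r)$. A disc of radius $r$ fails to lie in one square for at most two shifts. So, for some shift, all but at most $\eta n$ responsive units have their disc inside one square. Call these units *interior*. The squares divide the units into blocks $B$ of size at most $M=4h^2\Delta$.

Let $d^B$ be the contribution to $d$ from the interior units of $B$. It depends only on the treatments in $B$, and
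$$\Bigl\|\frac dn-\frac1n\sum_Bd^B\Bigr\|_\infty\le\eta,$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Define the polytope
$$\mathcal D=\Bigl\{\frac1n\sum_B\mathrm E_{Q_B}[d^B]\ :\ Q_B\text{ couples $k$ copies of the design on }B\Bigr\}.$$
Squared Euclidean distance matrices form a convex cone, so $\Pi(\theta^2x)$ is defined for $x\in\mathcal D$.

By Lemma 4, for large $n_0$ *every* coupling of the whole design satisfies $\mathrm E\,\mathrm{dist}_\infty(d/n,\mathcal D)\le3\eta$. Lemma 3 and Jensen's inequality now give
$$\beta_k\le\max_{x\in\mathcal D}\Pi(\theta^2x)+\epsilon.$$

Cover $[0,1]^{k\times k}$ by boxes of side $\eta$. For each box, a linear program of size linear in $N$ finds couplings $Q_B$ that give a point of $\mathcal D$ in the box, if there is one. Evaluate $\Pi(\theta^2x)$ at these points to within $\epsilon/2$, and keep the best point $x^*$. It is within $2\epsilon$ of the maximum.

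Finally, use the product of the couplings $Q_B$ belonging to $x^*$. By independence of the blocks,
$$\mathrm E\|d/n-x^*\|_\infty\le\eta+k^2M/\sqrt n\le3\eta$$
for large $n_0$. The power is therefore at least $\Pi(\theta^2x^*)-\epsilon\ge\beta^*-5\epsilon$.

Each evaluation of $\Pi$ is a Gaussian integral of fixed dimension, and step 2 of Proposition 1 is performed block by block. This gives the stated running time. ∎

**Proof of Theorem 4.** (a) We use partition systems as in Feige (1998), with a coverage estimate of the kind used by Feige et al. (2004).

The starting point is the following form of the label cover theorem (Raz, 1998; Feige, 1998). For each $\delta>0$, there are finite label sets $A_L,A_R$ and integers $d_L,d_R$ for which the following problem is NP-hard. We are given a bipartite graph on $L\cup R$, with left degree $d_L$ and right degree $d_R$, and a map $\rho_{vw}:A_L\to A_R$ for each edge $vw$. A labelling $s$ satisfies this edge if $\rho_{vw}(s(v))=s(w)$. We must decide whether some labelling satisfies all edges, or every labelling satisfies at most a fraction $\delta$ of them.

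Take as points the pairs $(w,x)$, where $w\in R$ and $x$ maps $A_R$ to the neighbours of $w$. For $v\in L$ and $s\in A_L$, let
$$S_{v,s}=\{(w,x):w\text{ is adjacent to }v,\ x(\rho_{vw}(s))=v\}.$$
Each set has $K_0=d_Ld_R^{|A_R|-1}$ points, and there are $K_0|L|$ points in total. Replace every point by $\lceil1/(\alpha K_0)\rceil$ copies, and apply Example 2. The resulting set size $K$ satisfies $1\le\alpha K\le1+\alpha K_0$.

If a labelling satisfies all edges, then $(w,x)\in S_{v,s(v)}$ exactly when $v=x(s(w))$. These sets partition the points, so (3) gives $\beta^0_{\rm dec}\ge1-\epsilon$.

Now suppose that every labelling satisfies at most a fraction $\delta$ of the edges. Choose any $t|L|$ sets. For $j\in A_R$, let $q_{wj}$ be the fraction of neighbours $v$ of $w$ that have a chosen set $S_{v,s}$ with $\rho_{vw}(s)=j$. The uncovered fraction of the points over $w$ is
$$\prod_j(1-q_{wj})\ \ge\ \exp\Bigl(-\sum_jq_{wj}\Bigr)-\max_jq_{wj}.\tag{4}$$
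Indeed, $1-q\ge e^{-q}(1-q^2)$ on $[0,1]$. With $x=\sum_jq_{wj}$, the product is thus at least $e^{-x}(1-x\max_jq_{wj})$, and $xe^{-x}\le1$.

The average of $\sum_jq_{wj}$ over $w$ is at most $t$. Let $\bar q$ be the average of $\max_jq_{wj}$. For $h>0$, at most a fraction $t/h$ of the left vertices have more than $h$ chosen sets. Give each other left vertex a random one of its chosen labels, if it has any, and give each $w$ a label maximizing $q_{wj}$. In expectation, this satisfies at least a fraction $(\bar q-t/h)/h$ of the edges. Taking $h=\sqrt{t/\delta}$ gives $\bar q\le2\sqrt{t\delta}$.

By (4) and Jensen's inequality, the covered fraction is at most
$$\min\{1,\ 1-e^{-t}+2\sqrt{t\delta}\}\le1-e^{-t}+\eta,$$
where $\eta$ does not depend on $t$ and tends to zero with $\delta$.

Take any decomposition. Its parts with empty focal sets contribute at most $\alpha$ to the power. Order the other parts by decreasing size. Let $K\ell(t)$ be the size of part number $\lceil t|L|\rceil$, with $\ell=0$ after the last part. Then
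$$\int_0^t\ell(u)\,du\le1-e^{-t}+\eta.\tag{5}$$
At multiples of $1/|L|$ this is the coverage bound, and between them it follows from concavity of the right side.

Writing a nonincreasing function $H:(0,\infty)\to[0,1]$ as a mixture of indicators of intervals, we obtain $\int H\ell\le\int He^{-t}+\eta$ from (5). Apply this first with $H=\ell$ and then with $H=e^{-t}$. The result is $\int\ell^2\le1/2+2\eta$.

By Lemma 1, a part of size $K\ell$ has conditional power at most $\alpha K\ell$. Hence
$$\beta_{\rm dec}\le\alpha+(1+\alpha K_0)(1/2+2\eta).$$

With ordinary p-values, a part can reject only if $\ell\ge1/(\alpha K)\ge1-\alpha K_0$. If the parts of this size occupy $(0,t]$, the power is at most $\alpha+t$. Also, (5) gives $t(1-\alpha K_0)\le1-e^{-t}+\eta$, which forces $t\to0$ as $\eta,\alpha K_0\to0$. Choosing first $\delta$ and then $\alpha$ small proves (a).

(b) Petrank (1994) proved the following for some $\delta>0$. It is NP-hard to distinguish instances of three-dimensional matching that have a perfect matching from those in which every matching covers at most a fraction $1-\delta$ of the points.

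Put $K=\lceil1/\alpha\rceil\ge3$. Replace each point of the third class by $K-2$ copies, and apply Example 2. A perfect matching gives power at least (3). In the other case, the parts equal to a whole set cover at most a fraction $1-\delta$ of the assignments. Every other part has power at most $\alpha(K-1)<1$, by Lemma 1. Hence
$$\beta_{\rm dec}\le1-\delta\{1-\alpha(K-1)\}.$$

(c) For a set $S$ of at most $k$ assignments, let $\pi(S)$ be the best power under the uniform law on $S$, with all common units focal. Consider the linear program
$$\text{maximize }\ \frac1m\sum_Sx_S|S|\pi(S)\quad\text{subject to }x_S\ge0,\ \ \sum_{S\ni z}x_S=1\ \ (z\in\mathbb Z).$$

Its value is at least $\lambda_k\beta_{\rm dec}$. To see this, take an optimal decomposition and keep its parts of size at most $k$. For a part of size $n>k$, give weight $1/\binom{n-1}{k-1}$ to each of its $k$-subsets. The calculation in Theorem 1 still applies, because sampling without replacement can only increase the expectation of a concave function of the sample sum (Hoeffding, 1963, Theorem 4).

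We round the solution by the method of Kleinberg and Tardos (2002). Give each $S$ an independent exponential clock of rate $x_S$, and send each $z$ to the earliest set containing it. Let $S'\subseteq S$ be the assignments sent to $S$. For $z,z'\in S$, the sets containing $z$ or $z'$ have total rate at most two. Hence $\Pr(z,z'\in S')\ge x_S/2$.

Let $\varphi_S$ be the best test on $S$, and let $b_{S,z}$ be its power when $z$ is realized. The test $(|S'|/|S|)\varphi_S$ has level $\alpha$ on $S'$. So the decomposition into the sets $S'$ has expected power at least
$$\frac1m\sum_S\sum_{z,z'\in S}\frac{b_{S,z}}{|S|}\Pr(z,z'\in S')\ \ge\ \frac1{2m}\sum_Sx_S|S|\pi(S).$$
Choosing $k$ and estimating $\pi(S)$ as in Theorem 2 completes the proof. ∎

**Proof of Theorem 5.** Chalermsook et al. (2017) proved the following under Gap-ETH. There are $\delta_1,k_1>0$ such that, for all $q\ge k\ge k_1$, no algorithm with time $O_{q,k}(n^{\delta_1k})$ distinguishes $n$-vertex graphs with a $q$-clique from those with no $k$-clique.

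We first make the graph vertex-transitive, by a device due to Codenotti et al. (1998). Let $\Gamma$ have vertices $1,\dots,n$, where $n\ge3$. Take a prime $s\in(n,2n]$, and put $a_v=(v,v^2,v^3)\in\mathbb F_s^3$. Let $H$ be the graph on $\mathbb F_s^3$ that joins two points when their difference is $a_u-a_v$ for an edge $uv$ of $\Gamma$. A clique of $\Gamma$ gives a clique of $H$, and so do all its translates.

Conversely, consider a clique of $H$ containing $0$. Any two of its other members, $a_u-a_v$ and $a_{u'}-a_{v'}$, differ by $a_x-a_y$ for an edge $xy$. Newton's identities give $\{u,v',y\}=\{v,u',x\}$ as multisets. Since $u\ne v$, $u'\ne v'$ and $x\ne y$, there are two possibilities:

- $u=u'$, and $vv'$ is an edge;
- $v=v'$, and $uu'$ is an edge.

Distinct ordered pairs that pairwise share a coordinate must all share the same coordinate. The shared vertex and the remaining vertices therefore form a clique of $\Gamma$ of the same size. Thus $H$ and $\Gamma$ have the same clique number.

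Take the $m=s^3\le8n^3$ vertices of $H$ as units, and treat one of them uniformly at random. The treated unit has exposure $\mathbf a$, its neighbours have exposure $\mathbf b$, and all other units have neither.

Let $\Lambda=g(Y-\tau)/g(Y)$ with $Y\sim g$, and put $x_u=\Pr(\Lambda>u)$. In both cases of the theorem, $x_u\ge\alpha$ for $u<1$ and $x_u\le\alpha$ for $u\ge1$. The integral
$$\beta_\infty=\int_0^\infty\min(x_u,\alpha)\,du$$
is the Neyman–Pearson power for one observation. It equals $1$ in (a) and $1-\alpha$ in (b).

If $\Gamma$ has a $q$-clique, condition on a uniformly chosen translate that contains the treated unit. The conditional design is uniform on this translate. By Lemma 1, the power is $\int_0^\infty\psi_q(x_u)\,du$. By dominated convergence, this exceeds $\beta_\infty-\eta$ for a large constant $q$.

Suppose instead that $\Gamma$ has no $k$-clique, and take any event $(U,w)$. Identify assignments with their treated vertices. The set $U\cap\operatorname{supp}w$ is a clique, so it has fewer than $k$ elements. Relative to the law of the base outcomes on $U$, its members have likelihood ratios that are independent copies of $\Lambda$. All other assignments in the support have ratio one. Lemmas 1 and 2(ii) give
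$$G(U,w)\le\alpha+\int_1^\infty\psi_k(x_u)\,du=\beta_\infty-\int_1^\infty\{x_u-\psi_k(x_u)\}\,du.$$

In (a), $x_u=\alpha\mathbf 1\{u<1/\alpha\}$, so the last integral is $(1-\alpha)(1-\lambda_k)$.

In (b), the integrand is nonnegative, and it is at least $\alpha(1-\lambda_k)-(\alpha-x_u)$ because $\psi_k$ is nondecreasing. Moreover $x_1=\alpha$ and $\Lambda$ has a bounded density, so $\alpha-x_u\le C_\alpha(u-1)$. By Lemma 2(iii), the integral is at least
$$\frac{\alpha^2(1-\lambda_k)^2}{2C_\alpha}\ge\frac{c_\alpha}k.$$

The construction takes time $n^{O(1)}$ with an absolute exponent. Taking $\delta=\delta_1/3$ and $k_0$ large proves the theorem. ∎

**Proof of Theorem 6.** Approximating the maximum cut of a cubic graph to within some constant factor greater than one is NP-hard (Alimonti and Kann, 2000). Take a cubic graph with $n$ vertices and maximum cut $M$, so that $3/4\le M/n\le3/2$.

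The vertices are units whose exposure is never $\mathbf a$ or $\mathbf b$. For each ordered pair $(u,v)$ of adjacent vertices and each $c\in\{0,1\}$, add a unit $(u,v,c)$. Its exposure is in $\{\mathbf a,\mathbf b\}$ exactly when $z_u=c$, and it then equals $\mathbf a$ exactly when $z_v=1$. Put $\tau^2/\sigma^2=4/n$. We claim that, uniformly over the graphs,
$$\beta^*=\Phi\bigl(\sqrt{M/n}+\Phi^{-1}(\alpha)\bigr)+o(1).\tag{6}$$
This implies the theorem.

For the upper bound, fix an event $(U,w)$. Let $F$ be the set of vertices whose treatment is constant on the support of $w$. A focal unit $(u,v,c)$ with varying exposure must have $u\in F$, $v\notin F$ and $c=z_u$. So there are at most $M$ such units.

Let $g_0$ be the normal density with covariance $\sigma^2I$, mean $\mu+\tau/2$ on these units, and the common mean on the other focal units. Put $a_z=\int\varphi(z,y)g_0(y)\,dy$. Validity gives $\sum_zw(z)a_z\le\alpha$. By the Neyman–Pearson lemma, the power at $z$ is at most $\Phi(\sqrt{M/n}+\Phi^{-1}(a_z))$. This function is increasing and concave in $a_z$, which proves the upper bound.

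For the lower bound, condition on the treatments on one side of a maximum cut, and use the $M$ corresponding units as focal. For a vertex $v$ on the other side, let $W_v$ be the sum of $Y_i-\mu-\tau/2$ over its at most three focal units. Under (1), the observed value of
$$T=\frac1{\sigma\sqrt M}\sum_v(2z_v-1)W_v$$
has law $N(\sqrt{M/n},1)$. Also, $\sum_vW_v^2/(\sigma^2M)\to1$ and $\sum_v|W_v|^3/(\sigma^2M)^{3/2}\to0$ in probability. By the Berry–Esseen inequality, the randomization distribution of $T$ converges to $N(0,1)$ in probability. This proves (6). ∎

### A.2 Lemmas

**Lemma 1.** *We have*
$$G(U,w)=\int\!\!\int_0^\infty\min\bigl\{w(\{z:g_z^U(y)>u\}),\ \alpha\bigr\}\,du\,dy,$$
*and the same formula holds for densities relative to any dominating measure. The maximum is attained by rejecting assignments in decreasing order of likelihood, with randomization at the boundary. Moreover, $G$ is nondecreasing in $U$, $G(\emptyset,w)=\alpha$, and $G(U,w)\le\alpha|\operatorname{supp}w|$.*

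*Proof.* For fixed $y$,
$$\sum_zw(z)\varphi(z,y)g^U_z(y)=\int_0^\infty\sum_{z:\,g_z^U(y)>u}w(z)\varphi(z,y)\,du.$$
The inner sum is at most the minimum in the statement. The stated rule attains this bound for every $u$. Monotonicity holds because a test may ignore units. When $U$ is empty, the power equals the size. The last bound follows from $w(z)\varphi(z,y)\le\alpha$. ∎

**Lemma 2.** *(i) The function $\psi_k$ is nondecreasing, and $\psi_k(x)\ge\lambda_k\min(x,\alpha)$.*

*(ii) Let $B_1,\dots,B_k$ be independent Bernoulli$(x)$ variables. If $w_l\ge0$ and $\sum_lw_l\le1$, then $\mathrm E\min\{\sum_lw_lB_l,\alpha\}\le\psi_k(x)$.*

*(iii) We have $1-\lambda_k\le1/(2\sqrt{k\alpha})$. If $\alpha\le1/2$ and $k\alpha\ge1$, then also $1-\lambda_k\ge1/(7\sqrt{k\alpha})$.*

*Proof.* (i) The function $\psi_k$ is the Bernstein polynomial of $\min(x,\alpha)$. It is therefore concave and nondecreasing, and it vanishes at zero. Use concavity on $[0,\alpha]$ and monotonicity on $[\alpha,1]$.

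(ii) The expectation is nondecreasing, concave and symmetric in the weights. So it is largest when they all equal $1/k$.

(iii) Put $X=\mathrm{Bin}(k,\alpha)-k\alpha$ and $v=k\alpha(1-\alpha)$. Then $1-\lambda_k=\mathrm E|X|/(2k\alpha)$, and $\mathrm E|X|\le\sqrt v$. Under the extra conditions, $v\ge k\alpha/2\ge1/2$ and $\mathrm EX^4\le3v^2+v\le5v^2$. Hölder's inequality then gives
$$\mathrm E|X|\ge v^{3/2}/(\mathrm EX^4)^{1/2}\ge\sqrt{k\alpha/10}.\qquad∎$$

**Lemma 3.** *In the normal case, $\pi(\mathbf z)=\Pi(\tau^2d/\sigma^2)$ for a function $\Pi$ on the $k\times k$ squared Euclidean distance matrices. It satisfies*
$$|\Pi(D)-\Pi(D')|\le\sqrt{k\|D-D'\|_\infty}.$$

*Proof.* After division by $\sigma$, the focal outcomes under $z^l$ have a law $N(c_l,I)$, with $\|c_j-c_l\|^2=\tau^2d_{jl}/\sigma^2$. The best power is the maximum of $k^{-1}\sum_l\mathrm E_{c_l}\varphi_l$ over functions $\varphi_l\in[0,1]$ with $\sum_l\varphi_l\le k\alpha$. This maximum is invariant under isometries. By sufficiency, directions orthogonal to the affine span of the means can be discarded. Hence it depends only on the squared distances $D$.

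We may therefore take $c_l=A^{1/2}e_l$, where $A_{jl}=(D_{1j}+D_{1l}-D_{jl})/2$. For two distance matrices,
$$\|c_l-c_l'\|\le\|A-A'\|_{\rm op}^{1/2}\le\bigl(\tfrac32k\|D-D'\|_\infty\bigr)^{1/2}.$$
The total variation distance between $N(c_l,I)$ and $N(c_l',I)$ is at most $\|c_l-c'_l\|/2$. So the power of each fixed test changes by at most the stated amount. ∎

**Lemma 4.** *Let $P=\bigotimes_BP_B$ be a product distribution on a finite set. Let $F_B(z_B^1,\dots,z_B^k)$ take values in $[0,M]^J$. Suppose that at most $n$ of the $F_B$ are nonzero, and that $F=n^{-1}\sum_BF_B$ takes values in $[0,1]^J$. Let $\mathcal D$ be the set of values of $n^{-1}\sum_B\mathrm E_{Q_B}F_B$, where each $Q_B$ couples $k$ copies of $P_B$. Then every coupling $Q$ of $k$ copies of $P$ satisfies*
$$\mathrm E_Q\,\mathrm{dist}_\infty(F,\mathcal D)\le\eta+(3/\eta)^J\,\frac{kM}{\sqrt n}\qquad(0<\eta<1).$$

*Proof.* Fix $a\in\mathbb R^J$ with $\|a\|_1\le1$. Linear programming duality gives functions $h_{B,l}$ such that
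$$\langle a,F_B\rangle\le\sum_lh_{B,l}(z^l_B),\qquad\sum_l\mathrm E_{P_B}h_{B,l}=\max_{Q_B}\mathrm E_{Q_B}\langle a,F_B\rangle.$$
We take them to be zero when $F_B=0$.

For $l=1,\dots,k$ in turn, replace $h_{B,l}$ by the maximum of $\langle a,F_B\rangle-\sum_{j\ne l}h_{B,j}$ over the other arguments. This preserves the inequality and does not increase $h_{B,l}$, so the solution remains optimal. Afterwards, each $h_{B,l}$ has range of length at most $2M$, and hence variance at most $M^2$.

Put $s(a)=\langle a,F\rangle-\max_{x\in\mathcal D}\langle a,x\rangle$. Then
$$s(a)\le\frac1n\sum_{l=1}^k\sum_B\bigl\{h_{B,l}(z_B^l)-\mathrm Eh_{B,l}\bigr\}.$$
For each $l$, the inner sum has independent terms whatever the coupling, because $z^l$ has law $P$. Thus $\mathrm E_Q\max\{s(a),0\}\le kM/\sqrt n$.

Since $\mathcal D$ is compact and convex, $\mathrm{dist}_\infty(F,\mathcal D)=\max_{\|a\|_1\le1}s(a)$. The function $s$ is 1-Lipschitz in the $\ell_1$ norm, because $F$ and $\mathcal D$ lie in $[0,1]^J$. The unit ball has an $\eta$-net with at most $(3/\eta)^J$ points. Summing the preceding bound over this net proves the lemma. ∎
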